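# EFFICIENT ESTIMATION OF THE VALUE OF AN INDIVIDUAL DENSITY, ON AVERAGE OVER SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

The value of a fixed density at a point is estimated under squared error, and the normalized risk is averaged logarithmically over sample sizes. For every density that is Hölder continuous of some order at the point, an exact efficiency bound is defined from the limiting empirical laws of its magnifications. A single estimator, which knows neither the order nor these laws, does at least as well as the bound at every such density. The bound is sharp. If the density is positive at the point, then each of its uniform neighborhoods carries a prior, on densities with the same limiting law, under which any given estimator almost surely fails to beat the bound.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 62C20.
*Key words and phrases.* Adaptive estimation, density estimation, efficiency, superefficiency, self-similarity.

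**1. Efficiency at an individual density.** Suppose that $X_1,X_2,\dots$ are drawn independently from a density $f$ on $[-\frac12,\frac12]$, and that $f(0)$ is to be estimated with squared error loss. An estimator with index $n$ may use only the first $n$ observations.

Low (1992) separated two meanings of adaptation in this problem. Let $SY(\alpha,M)$ be the class of densities with $f(0)\le\alpha$ and $|f(x)-f(0)|\le M|x|$. Its linear minimax risk is asymptotically $3^{-1/3}(\alpha M/n)^{2/3}$ [Sacks and Ylvisaker (1981)]. Low proved that no estimator meets this bound on each of the classes when $M$ ranges over an interval whose endpoints have ratio above 3.1. On the other hand, the method of Woodroofe (1970) meets it at each *fixed* $f$ for which $(f(x)-f(0))/|x|$ has one-sided limits at 0 with nonzero sum.

The uniform theory has since been developed in depth; see Lepski (1990), Brown and Low (1996), Lepski and Spokoiny (1997), Butucea (2001) and Cai and Low (2005). Recent lower bounds on minimax constants are given by Takatsu and Kuchibhotla (2024) and Young (2026).

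The theory for fixed $f$ has fared less well. Brown, Low and Zhao (1997) showed that in standard nonparametric models every parameter can be a point of superefficiency. Benchmarks attached to an individual function do exist, such as the ideal adaptive bandwidth of Lepski and Spokoiny (1997) and the local modulus of Cai and Low (2015). The first includes a logarithmic penalty, and the second requires convexity and determines the risk up to a constant factor. We know of no counterpart to the information bound of Le Cam (1953) and Hájek (1972). Such a counterpart would be an exact constant, determined by $f$, which one estimator attains everywhere and which can be beaten only exceptionally.

We shall obtain such a bound for the risk averaged over sample sizes. For $\beta>0$ put
$$\gamma=\frac{\beta}{2\beta+1},\qquad h_n=n^{-1/(2\beta+1)},\qquad S_hg(u)=h^{-\beta}g(hu),\qquad |g|_R=\operatorname*{ess\,sup}_{|u|\le R}|g(u)|.$$

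DEFINITION. A density $f$ is *of order $\beta$* if there is a polynomial $p$ of degree less than $\beta$ with the following property. If $r=f-p$ on $[-\frac12,\frac12]$, $r=0$ elsewhere, and $M(h)=|S_hr|_1$, then
$$\int_h^1M(s)^q\,\frac{ds}{s}=O\Big(\log\frac1h\Big)\quad\text{as }h\to0,\text{ for every }q\ge1.\tag{1.1}$$

This holds whenever $|f(x)-p(x)|\le M|x|^\beta$. In particular all members of $SY(\alpha,M)$ are of order 1. Since $M(s)\ge2^{-\beta}M(h)$ for $h\le s\le2h$, (1.1) implies
$$M(h)\le\{\log(1/h)\}^{o(1)}.\tag{1.2}$$
Thus $f$ has a bounded version that is continuous at 0, with $f(0)=p(0)$.

At a fixed density of order $\beta$, even the normalized risk of a kernel estimator need not converge, because its bias may keep oscillating. We therefore give equal weight to each doubling of the sample size and consider
$$A_N(T,f)=\frac1{\log N}\sum_{n<N}\log\Big(1+\frac1n\Big)\,n^{2\gamma}E_f\big(T_n-f(0)\big)^2.\tag{1.3}$$
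If the normalized risks are finite and converge, (1.3) has the same limit.

Let $\mathcal G$ be the space of locally bounded functions on the line, with $g_k\to g$ meaning that $\int_0^ug_k\to\int_0^ug$ locally uniformly. Let $Q_N$ be the law of $S_hr$ when $\log h$ is uniform on $[\log h_N,0]$.

DEFINITION. A *tangent law* of $f$ is a weak limit of $Q_N$ along some sequence $N_k\to\infty$.

Every sequence $N_k\to\infty$ has a subsequence along which $Q_N$ converges. Indeed the sets $\{g:|g|_R\le c_R,\ R=1,2,\dots\}$ are compact, and by (1.1) each moment of $|g|_R$ under $Q_N$ is bounded in $N$. Moreover $|g|_R$ is lower semicontinuous, $S_\lambda$ is continuous, and $S_\lambda$ moves $Q_N$ by $O(1/\log N)$ in total variation. Hence a random function $G$ whose law $Q$ is a tangent law satisfies
$$S_\lambda G\overset{d}{=}G\ \text{ for all }\lambda>0,\qquad E|G|_1^q<\infty\ \text{ for all }q\ge1.\tag{1.4}$$

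A *test function* is a bounded measurable function with compact support. It is a *kernel* if $\int\phi P=P(0)$ for all polynomials $P$ of degree less than $\beta$, and a *contrast* if all these integrals vanish. With $G\sim Q$ and an independent white noise $W$, put
$$Z(\phi)=\int\phi G+\sqrt\alpha\int\phi\,dW.$$

DEFINITION. For any kernel $K$, the *efficiency bound* is
$$B(Q,\alpha)=E\operatorname{Var}\big\{Z(K)\mid Z(\phi),\ \phi\text{ a contrast}\big\}.\tag{1.5}$$

Two kernels differ by a contrast, so the choice of $K$ is immaterial. The bound is the risk of the best equivariant estimator of $P(0)$ when $P+G$ is seen in white noise and $Q$ is known. Dilating the test functions and using (1.4) gives
$$B(Q,\alpha)=\alpha^{2\gamma}B(Q,1),\qquad\alpha>0.\tag{1.6}$$

Finally write $Y_n(\phi,h)=(nh)^{-1}\sum_{i\le n}\phi(X_i/h)$. A *local rule* is specified by a kernel $K$, contrasts $\phi_1,\dots,\phi_d$ and a Lipschitz function $\psi$. It is the sequence $T_n=T_n(h_n)$, where
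$$T_n(h)=Y_n(K,h)+\varepsilon\,\psi\Big(\frac{Y_n(\phi_1,h)}{\varepsilon},\dots,\frac{Y_n(\phi_d,h)}{\varepsilon}\Big),\qquad\varepsilon=(nh)^{-1/2}.\tag{1.7}$$
Local rules include the kernel estimators with bandwidth $ch_n$, as well as nonlinear corrections of them in the spirit of Sacks and Strawderman (1982).

In Section 2 we construct one estimator that meets the bound (1.5) at every density of every order. In the sense of (1.3), it is as good as any local rule chosen with full knowledge of $f$. In Section 3 we show that, at densities positive at 0, the bound is also the local minimax value for arbitrary estimators over densities with the same tangent law. Section 4 contains examples.

The scheme is modeled on the theory of Ziv and Lempel (1978) for compressing individual sequences. Logarithmic averages of magnifications come from fractal geometry; see Bedford and Fisher (1992), Mörters and Preiss (1998) and Hochman (2010). The rescaling is that of Donoho and Low (1992). Risks accumulated over sample sizes were used by Barron and Hengartner (1998) to study superefficiency, and by van Erven, Grünwald and de Rooij (2012) in model selection. Hall (1990) chose smoothing parameters by estimating risks at a smaller sample size.

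**2. Main theorem.**

THEOREM 1. *There is a sequence of estimators $\hat f=\{\hat f_n\}$ with the following property. Let $\beta>0$, let $f$ be any density of order $\beta$, and suppose that $Q_{N_k}\to Q$ with $N_k\to\infty$. Then*
$$\limsup_{k\to\infty}A_{N_k}(\hat f,f)\ \le\ B(Q,f(0))\ =\ \inf_T\lim_{k\to\infty}A_{N_k}(T,f),\tag{2.1}$$
*where the infimum is over local rules. In particular, for every local rule $T$,*
$$\limsup_{N\to\infty}\big\{A_N(\hat f,f)-A_N(T,f)\big\}\le0.\tag{2.2}$$

The idea is that a sample of size $n$ reveals, almost exactly, the errors that any rule made at much smaller sample sizes. Estimation then becomes a problem of sequential forecasting with delayed feedback. Because $\beta$ is unknown, the forecaster must also cope with not knowing the units in which its errors will be scored.

Throughout this section $f$, $\beta$ and $N_k$ are as in the theorem, and $\alpha=f(0)$.

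LEMMA 1. *For a local rule and any $h'_n$ with $h'_n/h_n\to1$,*
$$A_{N_k}(\{T_n(h'_n)\},f)\to E\big\{Z(K)+\psi(Z(\phi_1),\dots,Z(\phi_d))\big\}^2.\tag{2.3}$$

PROOF. Put $\phi_0=K$ and $F(v)=v_0+\psi(v_1,\dots,v_d)$, and let all $\phi_i$ vanish outside $[-R/2,R/2]$. For real $x\ge1$ let
$$n=\lfloor x\rfloor,\qquad h_x=x^{-1/(2\beta+1)},\qquad g=S_{h_x}r,\qquad\varepsilon=(nh'_n)^{-1/2}.$$
Then $(T_n(h'_n)-\alpha)/\varepsilon=F(V)$, where $V_0=(Y_n(K,h'_n)-\alpha)/\varepsilon$ and $V_i=Y_n(\phi_i,h'_n)/\varepsilon$ for $i\ge1$.

With $\lambda=h'_n/h_x\to1$, the moment conditions on the $\phi_i$ give, as $x\to\infty$,
$$EV_i=\frac{h_x^\beta}{\varepsilon}\int\lambda^{-1}\phi_i(u/\lambda)g(u)\,du=\int\phi_ig+o(1)|g|_R.$$
The vector $V-EV$ is a sum of independent terms that are uniformly $o(1)$, and its covariances tend to $\alpha\int\phi_i\phi_j$. It therefore converges to a normal vector in law and in second moments, and can be coupled with that vector at $L^2$ distance $o(1)$. As $F$ is Lipschitz,
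$$\{EF(V)^2\}^{1/2}=\rho(g)+o(1)(1+|g|_R),$$
where $\rho(g)^2$ is the right side of (2.3) computed with $G=g$.

Now $\rho(g)\le C(1+|g|_R)$. Approximating the $\phi_i$ in $L^1$ by step functions shows that, for each $\eta>0$, $\rho$ is within $\eta|g|_R$ of a continuous function on $\mathcal G$. The moment bounds for $|g|_R$ then give $\int\rho^2dQ_{N_k}\to\int\rho^2dQ$. Finally $n^{2\gamma}\varepsilon^2\to1$, and (1.3) is an average with respect to $dx/x$. This proves (2.3). □

Call a step function *rational* if its values and breakpoints are rational. For each $d$, fix a countable set of compactly supported Lipschitz functions that is uniformly dense in $C_c(\mathbb R^d)$. Enumerate all tuples $(K,\phi_1,\dots,\phi_d,\psi)$ made of rational step functions and such a $\psi$. This *list* does not depend on $\beta$.

LEMMA 2. *The right side of (2.3) is at least $B(Q,\alpha)$. Its infimum over the local rules in the list equals $B(Q,\alpha)$.*

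PROOF. The first assertion follows from (1.5).

For the second, note that there are rational step functions $K_i$, $0\le i<\beta$, with
$$\int u^jK_i(u)\,du=1(i=j),\qquad 0\le j<\beta.\tag{2.4}$$
Thus $K_0$ is a kernel. Any contrast is an $L^2$ limit of rational contrasts with a common bounded support: approximate it by rational step functions, and correct the moments with the $K_i$. On a bounded support $EZ(\phi)^2\le C\int\phi^2$, so rational contrasts suffice in (1.5). By martingale convergence, finitely many of them suffice up to an arbitrarily small error. The negative of the resulting conditional mean of $Z(K_0)$ can be approximated in $L^2$ by one of the listed functions $\psi$. □

We now construct the estimator. For $t=2,4,8,\dots$ let
$$J_t=\{n:e^{t/2}\le n<e^t\},\qquad D=\lceil\exp(\log^2t)\rceil,\qquad s(n,c)=t^{1/4}(\sqrt t/n)^c.$$
The construction is carried out separately on each $J_t$ with $t\ge16$. For smaller $n$ set $\hat f_n=0$.

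The first ingredient is a pilot estimator of the type introduced by Lepski (1990).

LEMMA 3. *There are estimators $U_m$, $e^{t/2}\le m\le De^t$, depending on $t$ but not on $\beta$ or $f$, such that for all large $t$ we have $|U_m|\le m$ and the event*
$$\Omega_t=\big\{|U_m-\alpha|\le s(m,\gamma)/6\text{ for all these }m\big\}$$
*has probability at least $1-e^{-4t}$.*

PROOF. Let $L=\lceil\log t\rceil$. On $[-1,1]$ let $K^L(u)=\sum_{j\le L}(j+\frac12)\mathsf P_j(0)\mathsf P_j(u)$, where the $\mathsf P_j$ are the Legendre polynomials. Then $|K^L|\le L^2$, and $K^L$ is a kernel once $L\ge\beta$. For $h$ a power of 2 in $[t/m,\frac12]$ write
$$Y(h)=Y_m(K^L,h),\qquad\tau(h)=L^3\{t/(mh)\}^{1/2}.$$
Put $U_m=Y(\hat h)$, where $\hat h$ is the largest such $h$ with $|Y(h)-Y(h')|\le4\tau(h')$ for all smaller such $h'$. Clearly $|U_m|\le L^2m/t$.

Since $\tau(h)\le L^3$, Bernstein's inequality gives, for large $t$,
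$$P\{|Y(h)-EY(h)|>\tau(h)\}\le2\exp\Big\{-\frac{L^6t}{4\|f\|_\infty L^4+\frac43L^5}\Big\}\le2e^{-Lt/2}.$$
There are at most $e^{2t}$ pairs $(m,h)$. So with probability at least $1-e^{-4t}$ none of these deviations occurs, and we work on that event.

Let $c=\frac14-\frac\gamma2>0$, and take $h^*$ to be a power of 2 within a factor 2 of $(t^{1-c}/m)^{1/(2\beta+1)}$. Then $\tau(h^*)$ has the exact order $L^3t^{c/2}(h^*)^\beta$. For $h\le h^*$ the bias of $Y(h)$ is at most $2L^2M(h^*)(h^*)^\beta$, which by (1.2) is eventually below $\tau(h^*)$. Hence $|Y(h)-\alpha|\le2\tau(h)$ for $h\le h^*$. It follows that $\hat h\ge h^*$ and
$$|U_m-\alpha|\le6\tau(h^*)=O(L^3t^{\gamma+c/2}m^{-\gamma}).$$
Since $s(m,\gamma)=t^{\gamma+c}m^{-\gamma}$, the lemma follows. □

An *expert* $e$ consists of one of the first $t$ entries of the list and an exponent $a\in\{1/t^2,2/t^2,\dots,1\}$. Its estimate $T_{e,n}$ is (1.7) with $h=n^{-a}$. There are $t^3$ experts.

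The *chain* of $n\in J_t$ is the sequence $n_1<\dots<n_I=n$ of those numbers $\lfloor n/D^j\rfloor$, $j\ge0$, that lie in $J_t$. Along it put
$$w_{ie}=T_{e,n_i}-U_{n_i},\qquad z_i=U_{Dn_i}-U_{n_i}.$$
Write $[w]_b$ for $w$ truncated to $[-b,b]$. A forecast $v_i$ of $z_i$ is defined as follows.

Let the *level* $j_i$ be the largest $j\in\{0,\dots,t/2\}$ such that $|z_l|\le s(n_l,j/t)$ for all $l<i$, or 0 if there is none. Put $b_i=s(n_i,j_i/t)$. The levels are nonincreasing, and a maximal run of rounds with the same level is called a *phase*. Let $v_i$ be the average of the numbers $[w_{ie}]_{b_i}$ with weights proportional to
$$\exp\Big\{-\frac18\sum_lb_l^{-2}\big([w_{le}]_{b_l}-z_l\big)^2\Big\},$$
where $l$ runs over the earlier rounds of the current phase. Finally set
$$\hat f_n=U_n+v_I.\tag{2.5}$$

This uses only $X_1,\dots,X_n$, because $Dn_l\le n$ for $l<I$. The chain of $n_i$ is an initial segment of the chain of $n$, so $\hat f_{n_i}=U_{n_i}+v_i$ for every $i$.

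LEMMA 4. *Write $s_i=s(n_i,\gamma)$. If $|z_i|\le s_i/3$ for all $i\le I$, then $|v_i|\le s_i$ for all $i\le I$ and, for every expert $e$,*
$$\sum_{i\le I}s_i^{-2}\big\{(v_i-z_i)^2-([w_{ie}]_{s_i}-z_i)^2\big\}\le63\log t+11.\tag{2.6}$$

PROOF. Let $j^*=\lceil\gamma t\rceil$. Since $t/4\le\log(n_i/\sqrt t)\le t$, we have $s(n_i,j^*/t)\ge s_i/3$. Hence all levels are at least $j^*$, and $|v_i|\le b_i\le s_i$. For $j\ge j^*$ the numbers
$$\lambda_{ij}=\{s(n_i,j/t)/s_i\}^2=(\sqrt t/n_i)^{2(j/t-\gamma)}$$
are nonincreasing in $i$ and at most $\exp\{-(j-j^*)/2\}$.

Consider the phase of level $j$. In all its rounds, except perhaps the last, $|z_i|\le b_i$. The function $v\mapsto\exp\{-(v-z)^2/8\}$ is concave on $[-1,1]$ when $|z|\le1$. So in each such round the total weight is multiplied by at most $\exp\{-b_i^{-2}(v_i-z_i)^2/8\}$. Comparing the total weight with the weight of $e$ gives
$$\sum b_i^{-2}\big\{(v_i-z_i)^2-([w_{ie}]_{b_i}-z_i)^2\big\}\le8\log t^3$$
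over every initial segment of these rounds. This is the usual bound for exponential weights [Cesa-Bianchi and Lugosi (2006), Chapter 3].

The bound remains true with $[w_{ie}]_{s_i}$ in place of $[w_{ie}]_{b_i}$, as this can only increase the distance to $z_i$. Now $s_i^{-2}=\lambda_{ij}b_i^{-2}$, and $\lambda_{ij}$ is nonincreasing in $i$. Summation by parts shows that these rounds contribute at most $24\exp\{-(j-j^*)/2\}\log t$ to (2.6).

A round with $|z_i|>b_i$ lowers the level to some $j'\ge j^*$, and then both $|z_i|$ and $|v_i|$ are at most $s(n_i,j'/t)$. It contributes at most $4\exp\{-(j'-j^*)/2\}$. Different rounds of this kind have different $j'$. Summing the two geometric series proves (2.6). □

PROOF OF THEOREM 1. Let $t$ be large. On $\Omega_t$ the hypothesis of Lemma 4 holds for every chain. Put $\theta_i=\alpha-U_{n_i}$, so that $|\theta_i|\le s_i$ and $|z_i-\theta_i|\le s_iD^{-\gamma}$. With $w=[w_{ie}]_{s_i}$,
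$$\begin{aligned}(\hat f_{n_i}-\alpha)^2-(T_{e,n_i}-\alpha)^2&\le(v_i-\theta_i)^2-(w-\theta_i)^2\\&\le(v_i-z_i)^2-(w-z_i)^2+4s_i^2D^{-\gamma}.\end{aligned}$$
Write $d_n=n^{2\gamma}\{(\hat f_n-\alpha)^2-(T_{e,n}-\alpha)^2\}$. We have $s_i^2=t^{1/2+\gamma}n_i^{-2\gamma}$, $I\le t$ and $tD^{-\gamma}\to0$. Hence, on $\Omega_t$, along every chain,
$$\sum_id_{n_i}\le Ct^{1/2+\gamma}\log t.\tag{2.7}$$

Let $x_0=\min J_t$, and let $N$ be an integer with $x_0\le N\le1+\max J_t$. Apply (2.7) to the chain of $\lfloor x\rfloor$, and integrate with respect to $dx/x$ over $\max(x_0,N/D)\le x<N$. The points $x/D^j\ge x_0$ cover $[x_0,N)$ exactly once, the measure is invariant under dilation, and $\lfloor x/D^j\rfloor=\lfloor\lfloor x\rfloor/D^j\rfloor$. Therefore, on $\Omega_t$,
$$\sum_{n\in J_t,\ n<N}\log(1+1/n)\,d_n\le Ct^{1/2+\gamma}\log t\,\log D.$$
In any case $|v_I|\le t^{1/4}$, so $d_n\le Ce^{3t}$. By Lemma 3, the complement of $\Omega_t$ adds at most $o(1)$ to the expectation of the sum.

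Fix a local rule in the list. On $J_t$ use it with $h'_n=n^{-a}$, where $a$ is the grid point nearest to $1/(2\beta+1)$. Then $h'_n/h_n\to1$, and for large $t$ this estimator is one of the experts. Summing over $t$ yields
$$A_N(\hat f,f)\le A_N(\{T_n(h'_n)\},f)+O\big((\log N)^{\gamma-1/2}(\log\log N)^3\big).\tag{2.8}$$
The remainder tends to zero because $\gamma<\frac12$. Lemmas 1 and 2 now give (2.1). Every sequence of values of $N$ tending to infinity has a subsequence along which $Q_N$ converges, so (2.2) follows. □

**3. The lower bound for arbitrary estimators.** A constant estimator has zero risk at some densities, so no positive bound can hold for every estimator at every $f$. As in the parametric theory, a null set must be allowed.

THEOREM 2. *Let $\beta>0$ and let $Q$ satisfy (1.4). Let $f_0$ be a bounded density that is continuous and positive at 0, and let $\eta>0$. There is a random density $f$ with $\|f-f_0\|_\infty<\eta$ such that:*

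(i) *almost surely, $f$ is of order $\beta$ and $Q$ is its only tangent law;*

(ii) *for every sequence of estimators $T$, almost surely,*
$$\liminf_{N\to\infty}A_N(T,f)\ge B(Q,f(0)).\tag{3.1}$$

The density is drawn once and does not change with $n$, in contrast to the families used by Low (1992). The estimator in (3.1) may depend on $\beta$, on $Q$ and on the prior itself. Theorems 1 and 2, together with (1.6), give the following at once.

COROLLARY. *Let $f_0$ be of order $\beta$, with $f_0(0)>0$ and a tangent law $Q$. Let $\mathcal N_\eta$ consist of the densities of order $\beta$ that are within $\eta$ of $f_0$ in supremum norm and have $Q$ as their only tangent law. Then*
$$\lim_{\eta\to0}\ \inf_T\ \sup_{f\in\mathcal N_\eta}\ \limsup_{N\to\infty}A_N(T,f)=B(Q,f_0(0)),$$
*where the infimum is over all estimators. The same limit is obtained with $T=\hat f$.*

The densities involved may have no smoothness away from 0, so we do not appeal to asymptotic equivalence with white noise. A one-sided comparison is enough. Its proof is the tensorization argument familiar from the "less noisy" ordering of channels; see Makur and Polyanskiy (2018).

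LEMMA 5. *Let $f=f_1+\Delta$ be a random density, with $f_1$ fixed, and let $\theta$ be a bounded parameter. Suppose that $\Delta$ vanishes outside a fixed interval on which $f\ge\nu$, and that $\int\Delta^2\le\nu-\sigma^2$, where $\nu$ and $\sigma$ are positive constants. Then the Bayes risk for $\theta$ from $n$ observations with density $f$ is at least the Bayes risk from*
$$dY=\Delta\,dx+\sigma n^{-1/2}dW.\tag{3.2}$$

PROOF. Observing (3.2) is equivalent to observing $n$ conditionally independent copies of $dY'=\Delta\,dx+\sigma\,dW$. We replace the $X_i$ by such copies one at a time, and show that the Bayes risk never increases. Conditioning on the other $n-1$ observations gives a prior that satisfies the same hypotheses. It is thus enough to compare one $X$ with one $Y'$.

Let $c(x)=\operatorname{Cov}(\theta,\Delta(x))$. Then
$$\operatorname{Var}E(\theta\mid X)=\int\frac{c^2}{Ef}\le\frac1\nu\int c^2.$$
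The statistic $\int c\,dY'$ has covariance $\int c^2$ with $\theta$, and its variance is at most $(\nu-\sigma^2)\int c^2+\sigma^2\int c^2$. By the Cauchy–Schwarz inequality, $\operatorname{Var}E(\theta\mid Y')\ge\nu^{-1}\int c^2$. □

PROOF OF THEOREM 2. *The prior.* Choose a density $f_*$ within $\eta/2$ of $f_0$ that equals a positive constant near 0. Let $\delta_k=e^{-k(k-1)/2}$, so that $\delta_{k+1}=e^{-k}\delta_k$.

Take independent functions $G_k\sim Q$. Independently of them, take polynomials $P_k$ of degree less than $\beta$ with independent coefficients, that of $x^i$ being uniform on $[0,\delta_k^{\beta-i}]$. Let $G'_k=G_k$ if $|G_k|_{\delta_k}\le k\delta_k^\beta$, and $G'_k=0$ otherwise. Define
$$\Delta_k(x)=P_k(x)1(|x|\le\delta_k)+G'_k(x)1(\delta_{k+1}<|x|\le\delta_k)-c_k1(|x|\le\delta_k^{1/2}),$$
where $c_k$ makes $\int\Delta_k=0$. With nonrandom constants,
$$c_k=O(k\delta_k^{\beta+1/2}),\qquad\|\Delta_k\|_\infty=O(k\delta_k^\beta),\qquad\int\Delta_k^2=O(k^2\delta_k^{2\beta+1}).\tag{3.3}$$
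Put
$$f^{(k)}=f_*+\sum_{l=k_0}^k\Delta_l,\qquad\alpha_k=f^{(k)}(0),\qquad f=\lim_kf^{(k)}.$$
For $k_0$ large these are densities within $\eta$ of $f_0$, and they are uniformly bounded below on the supports of the $\Delta_l$.

Call $h$ *central in block $k$* if $e^{\sqrt k}\delta_{k+1}\le h\le e^{-\sqrt k}\delta_k$. In the measure $dh/h$ the block $(\delta_{k+1},\delta_k]$ has length $k$, its noncentral part has length $2\sqrt k$, and the earlier blocks have total length asymptotic to $k^2/2$.

*Proof of* (i). By (1.4) and the Borel–Cantelli lemma, almost surely
$$|G_k|_{\delta_k}\le k^{o(1)}\delta_k^\beta,\qquad|G_k|_{\delta_{k+1}}\le k^{o(1)}\delta_{k+1}^\beta.\tag{3.4}$$
In particular $G'_k=G_k$ eventually.

Take $p=f_*(0)+\sum_k(P_k-c_k)$, and let $\ell$ be the largest integer below $\beta$. For $\delta_{k+1}<|x|\le\delta_k$,
$$\begin{aligned}r(x)&=G'_k(x)-\sum_{l>k}P_l(x)+\sum_lc_l1(|x|>\delta_l^{1/2})\\&=G'_k(x)+O\big(|x|^\ell\delta_{k+1}^{\beta-\ell}+|x|^{2\beta}\big).\end{aligned}\tag{3.5}$$
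The remainder is always $O(|x|^\beta)$. So for $h$ in block $k$,
$$M(h)\le C+|S_hG_k|_1+k^{o(1)}(\delta_{k+1}/h)^\beta.$$
The $q$th power of the last term has integral $O(k)$ over the block. The integrals of $|S_hG_k|_1^q$ over the blocks are independent, with means $O(k)$ and variances $O(k^2)$. By Kolmogorov's strong law, their sum up to block $k$ is $O(k^2)$ almost surely. This proves (1.1).

For each $R$, (3.4) and (3.5) show that $|S_hr-S_hG_k|_R\to0$ uniformly over $h$ central in block $k$. Let $F$ be bounded and uniformly continuous on $\mathcal G$, in the usual metric for locally uniform convergence of primitives. The block averages of $F(S_hG_k)$ are independent and bounded, with mean $\int F\,dQ$. The strong law gives $\int F\,dQ_N\to\int F\,dQ$ almost surely. Countably many such $F$ determine weak convergence, so $Q_N\to Q$.

*Proof of* (ii). Fix $C>0$. Separating the cases $|\zeta|\le C$ and $|\zeta|>C$ shows that, for real $\zeta$ and $a$,
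$$(\zeta-[a]_C)^2\le\min\{(\zeta-a)^2,4C^2\}+4\zeta^4/C^2.\tag{3.6}$$

Let $\mathcal F_k$ be generated by the $(P_l,G_l)$ with $l\le k$. When $h_n$ is central in block $k$, define the $\mathcal F_k$-measurable variable
$$L_n=E_{f^{(k)}}\min\{n^{2\gamma}(T_n-\alpha_k)^2,4C^2\}.$$
Below, $o(1)$ refers to $k\to\infty$ with $C$ fixed. It is uniform in such $n$ and in the values of the variables conditioned on.

By (3.3), $n\int(f-f^{(k)})^2=o(1)$ and $n^\gamma|f(0)-\alpha_k|=o(1)$. The first relation implies that the laws of the sample under $f$ and $f^{(k)}$ are $o(1)$ apart in total variation. Hence
$$n^{2\gamma}E_f(T_n-f(0))^2\ge L_n-o(1).\tag{3.7}$$
We claim that, with a constant $c$ not depending on $C$,
$$E(L_n\mid\mathcal F_{k-1})\ge B(Q,\alpha_{k-1})-c/C^2-o(1).\tag{3.8}$$

To prove this, condition on $\mathcal F_{k-1}$ and take the functions $K_i$ of (2.4). On $[-\delta_k,\delta_k]$ the density $f^{(k)}$ is a polynomial of degree less than $\beta$ with value $\alpha_k$ at 0, plus a function bounded by $|G_k|$. By (1.4), the variable
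$$\zeta=n^\gamma\{Y_n(K_0,h_n)-\alpha_k\}$$
therefore has a uniformly bounded fourth moment. Apply (3.6) with $a=n^\gamma\{Y_n(K_0,h_n)-T_n\}$. It shows that $E(L_n\mid\mathcal F_{k-1})+O(C^{-2})$ is at least $n^{2\gamma}$ times the Bayes risk for $\alpha_k$ under squared error.

The series defining $f$ has a summable nonrandom majorant, and each of its terms is continuous at 0 uniformly in the random variables. Thus $f^{(k)}\ge\alpha_{k-1}-o(1)$ on the support of $\Delta_k$. By Lemma 5 the Bayes risk is at least that in the model (3.2), with $\Delta=\Delta_k$ and $\sigma^2=\alpha_{k-1}-o(1)$.

In this Gaussian model we bound the normalized loss below by its truncation at $4C^2$. Replace the drift $\Delta_k$ by $(P_k+G_k)1(|x|\le\delta_k)$, and the target $\alpha_k$ by $\alpha_{k-1}+P_k(0)$. These changes alter the truncated risk by $o(1)$, because $P(G'_k\ne G_k)\to0$ and
$$nc_k^2\delta_k^{1/2}=o(1),\qquad nE\int_{|x|\le\delta_{k+1}}G_k^2=o(1),\qquad n^\gamma c_k=o(1).$$
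Here we used $n\le e^{(2\beta+1)k}\delta_k^{-(2\beta+1)}$ and $\delta_{k+1}/h_n\to0$.

Further observations can only lower the Bayes risk. We may therefore suppose that $P_k(0)$ is to be estimated from
$$dY=(P_k+G_k)\,dx+\sigma n^{-1/2}dW$$
on the whole line.

The remaining step is the classical approximation of a flat prior [Girshick and Savage (1951)]. Write $h=h_n$ and
$$Z(\phi)=n^\gamma\int h^{-1}\phi(x/h)\,(dY-P_k\,dx).$$
By (1.4) this process has the law used in (1.5), with $\alpha=\sigma^2$. It is independent of $P_k$, and its values on contrasts are observable. The polynomial
$$\hat P(x)=\sum_{i<\beta}(x/h)^i\int h^{-1}K_i(y/h)\,dY(y)=P_k(x)+\sum_{i<\beta}h^{\beta-i}Z(K_i)x^i$$
is also observable. Every test function is a contrast plus a combination of the $K_i$, so $\hat P$ and the contrasts determine $Y$. The normalized error of any estimator is consequently $Z(K_0)-a$, with $a$ a function of $\hat P$ and the contrasts.

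The total variation distance between the laws of $(\hat P,Z)$ and $(P_k,Z)$ is at most
$$\sum_{i<\beta}(h/\delta_k)^{\beta-i}E|Z(K_i)|=o(1).$$
Under the second law the polynomial is independent of $Z$, and so
$$E(Z(K_0)-[a]_C)^2\ge B(Q,\sigma^2).$$
Another application of (3.6), followed by (1.6), proves (3.8).

Finally let $\Lambda_k$ be the sum of $\log(1+1/n)L_n$ over those $n$ for which $h_n$ is central in block $k$. It is $\mathcal F_k$-measurable and $O(k)$. By the strong law for martingales,
$$\sum_{l\le k}\{\Lambda_l-E(\Lambda_l\mid\mathcal F_{l-1})\}=o(k^2)\quad\text{almost surely}.$$
When $h_N$ lies in block $k$, $\log N$ is asymptotic to $(2\beta+1)k^2/2$. So is the total weight of the central sample sizes in the earlier blocks. Since $\alpha_k\to f(0)$, (3.7) and (3.8) give
$$\liminf_NA_N(T,f)\ge B(Q,f(0))-c/C^2\quad\text{almost surely}.$$
Letting $C\to\infty$ through the integers completes the proof. □

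**4. Examples.** In each example $\alpha=f(0)>0$.

EXAMPLE 1 (Woodroofe's densities). Suppose that $f$ is bounded and that $(f(x)-f(0))/|x|$ has finite one-sided limits at 0. With $\beta=1$ the magnifications $S_hr$ converge, so $Q$ is a point mass. Then $B(Q,\alpha)\le\alpha\int K^2$ for every kernel, and hence $B(Q,\alpha)=0$. Thus $A_N(\hat f,f)\to0$ at every density covered by weak adaptivity. The positive constant in that criterion reflects the choice of a particular kernel, and is not a limit imposed by the problem.

EXAMPLE 2 (Fractional Brownian densities). Let $0<\beta<1$, and let $f$ be a bounded density equal near 0 to $\alpha+G$, where $G$ is a path of fractional Brownian motion with $EG(u)^2=c^2|u|^{2\beta}$. By the ergodic theorem, almost surely $f$ is of order $\beta$ and the law $Q$ of $G$ is its only tangent law.

Conditional means are linear here. With $v=c^2\Gamma(2\beta+1)\sin\pi\beta$, and $\tilde K$ the Fourier transform of $K$,
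$$\begin{aligned}B(Q,\alpha)&=\inf_K\frac1{2\pi}\int\Big\{\frac{v\,|1-\tilde K(\omega)|^2}{|\omega|^{2\beta+1}}+\alpha|\tilde K(\omega)|^2\Big\}\,d\omega\\&=\frac{\alpha^{2\beta/(2\beta+1)}\,v^{1/(2\beta+1)}}{(2\beta+1)\sin\{\pi/(2\beta+1)\}}.\end{aligned}$$
The pointwise minimizer is Wiener's filter $\tilde K=(1+\alpha|\omega|^{2\beta+1}/v)^{-1}$. Its inverse transform is bounded and $O(u^{-2})$, so it can be approximated by kernels of compact support. For Brownian motion the bound is $c\sqrt\alpha/2$.

EXAMPLE 3 (Lipschitz densities at which every kernel is poor). Let $U$ be uniform on $[0,1]$ and put $\lambda_j=2^{j+U}$, $j\in\mathbb Z$. Let the $\xi_j$ be independent, equal to $\pm1$ with probability $\kappa/2$ each and to 0 otherwise. Let $G$ be even and continuous, with $G(0)=0$ and slope $\xi_j$ on $(\lambda_j,2\lambda_j)$. By the ergodic theorem, its law $Q_\kappa$ is almost surely the only tangent law, for $\beta=1$, of a Lipschitz density equal to $\alpha+G$ near 0.

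The bound is positive. Condition on $U$, on the $\xi_j$ with $j\ne0$ and on $\xi_0\ne0$. Then $G=G^0\pm(\lambda_0-\chi)$, where $G^0$ and $\chi$ are known and $\chi$ has compact support. After the constants $\pm\lambda_0$ are removed, the two laws of $Z$ are equivalent. These constants shift $Z(K)$ and leave the contrasts unchanged. So $Z(K)$ cannot be the same function of the contrasts under both signs.

The second moments of $G$ are proportional to $\kappa$. By rescaling, the infimum of the limits (2.3) over kernel estimators is $c\kappa^{1/3}\alpha^{2/3}$, where $c>0$ by the preceding paragraph with $\kappa=1$. In contrast, for fixed $\alpha$,
$$B(Q_\kappa,\alpha)=O\big(\kappa\log^3(1/\kappa)\big),\qquad\kappa\to0.\tag{4.1}$$

To see this, let $K$ and $K'$ be the uniform kernels on $[-1,1]$ and $[-1/\kappa,1/\kappa]$, and put $\tau=\log(1/\kappa)$. Project $Z(K')$ onto $[Z(K)-\tau,Z(K)+\tau]$; this corresponds to a local rule. The result is always at most $|Z(K)|+\tau$ in absolute value. It is at most $|Z(K')|$ when $|Z(K)|\le\tau$, and the contrary event contributes $O(\kappa)$ by the normal tail bound. Outside an event of probability $O(\kappa\tau)$, all $\xi_j$ with $\kappa\le\lambda_j\le1/\kappa$ vanish, and then $Z(K')$ has conditional second moment $O(\kappa)$. This proves (4.1).

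Thus, at individual Lipschitz densities with a positive bound, $\hat f$ can improve on every kernel estimator with bandwidth proportional to $n^{-1/3}$ by an arbitrarily large factor. In the minimax problem the gain from nonlinearity is at most a small constant [Donoho and Liu (1991)].

REMARK. The efficiency proved here concerns the average (1.3), and the convergence in (2.8) is slow. At each single sample size, Lemmas 3 and 4 give only
$$E_f(\hat f_n-f(0))^2=O\big(n^{-2\gamma}(\log n)^{1/2+\gamma}\big).$$
There is accordingly no conflict with the theorems of Lepski (1990) and Low (1992), in which the unfavorable density is chosen afresh for each $n$.
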